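# Learning Correlated Equilibria beyond Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite $n$-player game is played recurrently by groups drawn from a finite population according to a fixed matching. Ianni (1998) showed that, with identical interests and no payoff ties, myopic best replies lead to a correlated equilibrium whatever the matching. We keep the assumption of no ties and study which games have such a property, using a finite graph on the boundaries between best-reply regions. Best replies never cycle, under any matching, if and only if every strongly connected component of this graph is *reciprocal*. Random better replies converge under every matching if every component is reciprocal or *monotone*. The latter condition, restricted to the actions used in strict correlated equilibria and combined with weak acyclicity of the game, is always necessary. It is also sufficient for almost all two-player games, and for all $n$-player games in which every action used in a correlated equilibrium is used in a strict one. We also exhibit an open set of games in which best replies converge under every matching, although no potential game and no supermodular game has the same best replies.

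## 1 Introduction

When the players of a game are drawn from a population, the pattern of their meetings acts as a correlation device. Mailath, Samuelson and Shaked (1997) showed that an equilibrium of such a population induces a correlated equilibrium of the underlying game. Ianni (1998, Theorem 1 and Corollary 1) gave this observation a dynamic foundation. If the game has identical interests, the average payoff increases along myopic best replies, so in the absence of ties play settles on an equilibrium. Her result holds for every matching, which matters because the matching is seldom observed. She noted that it extends to better replies and to games with the same best replies, and that her condition is only sufficient.

Later work has supplied other sufficient conditions, and analyses of particular families. Morris and Ui (2004) study when a game has the same best replies as a potential game. Friedman and Mezzetti (2001) and Kukushkin, Takahashi and Yamamori (2005) construct improvement paths to equilibrium under strategic complementarities. Ramazi, Riehl and Cao (2016) and Cao, Sánchez and Zhang (2026) give conditions for convergence of binary choices on arbitrary networks. For public goods on a given directed network, Bayer, Kozics and Szőke (2021) determine when the interactions can be rescaled into symmetric ones. To our knowledge, no necessary and sufficient condition is available for a general finite game to be learned under every matching.

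This paper makes three contributions, all under Ianni's assumption of no ties. First, it identifies exactly the games in which best replies never cycle under any matching. Second, it characterizes almost sure convergence of better replies under every matching, for almost all two-player games and for a class of $n$-player games. For some families, including generic three-action coordination games, the same characterization holds for best replies. Third, it shows that potential and supermodular games do not exhaust the convergent games, even when every action is part of a strict Nash equilibrium.

Section 2 describes the model. Section 3 associates with the game a graph whose vertices are the *walls* between best-reply regions, and defines reciprocal and monotone components. Reciprocity is a rescaling condition of the kind used by Bayer, Kozics and Szőke, applied to walls instead of players. Monotonicity is balance of a signed graph, in the sense of Harary (1953).

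Section 4 characterizes the absence of cycles (Theorem 1). Necessity is proved by arranging players in a ring, each held close to a wall. Rings and antagonistic pairs appear as examples in Bayer, Kozics and Szőke, and Cao, Sánchez and Zhang use a pair held at indifference by stubborn neighbours. Here the payoffs are fixed and each match has one weight for all its members, so the one-way influence has to be produced by the matching alone.

Section 5 treats almost sure convergence (Theorem 2). A monotone component need not order the actions in a lattice, so the usual arguments for complementarities do not apply. We instead obtain better-reply paths from slowly adjusting fictitious beliefs, using the improvement principle of Monderer and Sela (1997), and compare several such paths. The comparison is inspired by Hirsch's (1985) theory of cooperative systems, which Hofbauer and Sandholm (2002) applied to supermodular games. To discard inessential actions we use the dual vectors and stationary distributions of Hart and Schmeidler (1989), Nau and McCardle (1990) and Myerson (1997); see also Viossat (2008).

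## 2 The Model

### 2.1 The game

The underlying game $G$ has roles $i=1,\dots,n$, finite action sets $A_i$ and payoffs $\Pi_i$. Let $A=\prod_iA_i$. We write a player's own action first, and extend $\Pi_i(a,\cdot)$ linearly to beliefs $q\in\Delta(A_{-i})$ and to signed measures.

**Definition 1 (Population game).** *A population is a finite set $\Omega$, partitioned into nonempty sets $\Omega_1,\dots,\Omega_n$. A matching is a probability $\mu$ on $\prod_i\Omega_i$ under which each player $\omega$ is drawn with probability $\mu(\omega)>0$. The elements of its support are called matches.*

A *state* $x$ assigns an action $x_\omega\in A_i$ to each $\omega\in\Omega_i$. The profile played in match $m$ is $x_m$, and its distribution under $\mu$ is $\mu_x$. The *belief* $q_\omega(x)$ is the distribution of the opponents' actions, given that $\omega$ is drawn. It does not depend on $x_\omega$. Objects indexed by a role are also indexed by its players, so that $\Pi_\omega=\Pi_i$.

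**Definition 2 (No ties).** *$G$ has no ties if $\Pi_i(a,s)\ne\Pi_i(b,s)$ for all $i$, $a\neq b$ and $s\in A_{-i}$. A matching is admissible if $\Pi_\omega(a,q_\omega(x))\ne\Pi_\omega(b,q_\omega(x))$ for all $\omega$, $x$ and $a\neq b$.*

Admissibility is the hypothesis of Ianni's convergence result. It implies that $G$ has no ties, since all players of a role may choose the same action. Conversely, if $G$ has no ties, the inadmissible matchings on a given population lie in finitely many hyperplanes. We assume throughout that $G$ has no ties.

### 2.2 Equilibria

An *equilibrium* is a state in which every player chooses a best reply to her belief. For a measure $\psi$ on $A$ and distinct $a,b\in A_i$, let
$$\sigma_\psi(a,b)=\sum_{s\in A_{-i}}\psi(a,s)\,[\Pi_i(a,s)-\Pi_i(b,s)].$$
A probability $\psi$ is a *correlated equilibrium* if all these numbers are nonnegative. It is *strict* if they are positive whenever $\psi$ uses $a$. Summing the players' incentive constraints shows that, under an admissible matching, $\mu_x$ is a strict correlated equilibrium for every equilibrium $x$.

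**Definition 3 (Sustainable actions).** *An action is sustainable if some strict correlated equilibrium uses it. $B_i$ is the set of sustainable actions of role $i$, and $B=\prod_iB_i$. $G$ is regular if all games in a neighbourhood of $G$ have the same set $B$.*

Games with $B=A$ are the elementary games of Myerson (1997).

### 2.3 Learning processes

In each period one player, chosen uniformly, may revise. Under *myopic best reply* (MBR) she adopts her best reply. Under *better replies* she switches to an action that does strictly better than her current one, if there is any. Each such action has positive probability, depending only on the player and the state. A *path* is a sequence of states joined by switches of the relevant kind.

**Definition 4 (Learnability).** *$G$ is*

1. *cycle-free if no admissible matching, on any population, has a cycle of best replies;*
2. *MBR-learnable if, for every population, admissible matching and initial state, MBR reaches an equilibrium with probability one;*
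3. *learnable if the same holds for better replies.*

The processes are finite Markov chains. So the last two properties say that from every state some path leads to an equilibrium, and each property implies the next. Whenever the process converges, $\mu_{x_t}$ is eventually a fixed strict correlated equilibrium.

We call $G$ *weakly acyclic* if, in $G$ itself, a better-reply path leads from every profile to a pure Nash equilibrium. In that case $B\neq\emptyset$.

## 3 The Geometry of Best Replies

A nonempty product $S=\prod_iS_i\subseteq A$ is *closed* if each $S_i$ contains every action that is the unique best reply to some belief in $\Delta(S_{-i})$. The *cell* of such an action is the set of beliefs in $\Delta(S_{-i})$ to which it is a best reply. The cells form a polyhedral subdivision of $\Delta(S_{-i})$. We shall use two closed sets, $A$ and $B$.

**Proposition 1.** *(1) If $B\neq\emptyset$, some strict correlated equilibrium $\psi^*$ uses all sustainable actions, $B$ is closed, and every action in $B_i$ has a cell in $\Delta(B_{-i})$. (2) Regular games form an open set whose complement has Lebesgue measure zero.*

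Proof. See Appendix.

Fix a closed set $S$. A *wall* is a pair $v$ of actions of one role whose cells share a facet. Label its two ends $v^-$ and $v^+$, and put
$$g_v(q)=\Pi_i(v^+,q)-\Pi_i(v^-,q).$$
For walls $v,w$ of different roles $i,j$, and a *context* $s\in\prod_{l\ne i,j}S_l$, let
$$J(v,w;s)=g_v(w^+,s)-g_v(w^-,s).$$
This measures how an opponent's crossing of $w$ changes the incentive to cross $v$.

**Definition 5 (Wall graph).** *The vertices of $W(S)$ are the walls. There is an arc from $w$ to $v$ for each context $s$ with $J(v,w;s)\neq0$. A component is a strongly connected component. A component $K$ is*

- *reciprocal if there are numbers $\lambda_v>0$ with $\lambda_vJ(v,w;s)=\lambda_wJ(w,v;s)$;*
- *monotone if the ends of its walls can be labelled so that $J(v,w;s)\ge0$.*

*Both conditions range over all $v,w\in K$ of different roles and all contexts $s$.*

Suppose $G$ has the same best replies, to all beliefs, as a game with identical interests. The cells determine each $g_v$ up to a positive factor, so all components are reciprocal. If instead $G$ is supermodular with linearly ordered actions, labelling the walls upwards shows that all components are monotone. There are other possibilities.

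**Example 1.** Two roles have actions $0,1,2$. With own actions as rows, let
$$\Pi_1=\begin{bmatrix}0&0&0\\-3&1&-2\\-4&-2&1\end{bmatrix},\qquad \Pi_2=\begin{bmatrix}0&0&0\\-3&1&-2\\-5&-2&1\end{bmatrix}.$$
The diagonal profiles are strict Nash equilibria, so $B=A$. In each matrix the last two rows have a negative sum, so the cells of $1$ and $2$ are disjoint. The walls are $\{0,1\}$ and $\{0,2\}$. With $v^-=0$, the values of $J$ for the two roles are
$$\begin{bmatrix}4&1\\2&5\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}4&1\\3&6\end{bmatrix}.$$
The graph has one component, and it is monotone. It is not reciprocal, because the cross ratios $20/2$ and $24/3$ differ.

Nor does any ordering make the game supermodular. The signs of $J$ would place $0$ at the same extreme for both roles. Both functions $g_v$ would then move in the same direction when the opponent goes from $1$ to $2$, whereas they change by $-3$ and $+3$. These arguments apply to every game with the same best replies, and survive small perturbations of the payoffs.

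## 4 When can play never cycle?

Ianni's theorem provides, for each admissible matching, a function that increases at every best-reply switch. Such functions exist exactly when $G$ is cycle-free. Our first result therefore gives the full extent of that method.

**Theorem 1.** *A finite $n$-player game without ties is cycle-free if and only if every component of $W(A)$ is reciprocal.*

Proof. See Appendix.

The condition makes no reference to the population, and it leaves influences between different components unrestricted. When it fails, there is either a pair of walls that behaves like Matching Pennies, or a loop along which influence is stronger in one direction than in the other. In the second case, suitable weights make each player in a ring follow her predecessor regardless of her successor.

## 5 When does play settle in spite of cycles?

Cycles do not prevent convergence if random revisions can escape from them. Our main result describes when this happens under every matching.

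**Theorem 2.** *Let $G$ be a finite $n$-player game without ties, and consider the condition*

$(\ast)$ *$G$ is weakly acyclic, and every component of $W(B)$ is reciprocal or monotone.*

*(1) If every component of $W(A)$ is reciprocal or monotone, then $G$ is learnable.*

*(2) If $G$ is learnable, then $(\ast)$ holds.*

*(3) $G$ is learnable if and only if $(\ast)$ holds, provided that either*

&emsp;*a) every action used in a correlated equilibrium is sustainable; or*

&emsp;*b) $n=2$ and $G$ is regular.*

Proof. See Appendix.

By Proposition 1, part (3b) settles the question for almost every two-player game, with any numbers of actions. Part (2) also gives a necessary condition for MBR-learnability. In several families it is exact.

**Corollary 1.** *Let $G$ have no ties and let $B=A$. Suppose that one of the following holds:*

&emsp;*a) every role has two actions;*

&emsp;*b) no $J(v,w;s)$ is zero, and any two actions of a role form a wall;*

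&emsp;*c) no $J(v,w;s)$ is zero, and $G$ is a $3\times3$ game whose diagonal profiles are strict Nash equilibria.*

*Then $G$ is MBR-learnable if and only if every component of $W(A)$ is reciprocal or monotone.*

Proof. See Appendix.

Case c) concerns the coordination games discussed in Ianni's conclusions. It shows that Example 1, and every nearby game, is MBR-learnable. By Theorem 1 none of these games is cycle-free.

**Example 2.** Exchange the last two rows of $\Pi_2$ in Example 1. All values of $J$ in $W(A)$ remain positive, so the game is learnable. With one player in each role, however, best replies cycle forever on $\{1,2\}^2$. Thus Theorem 2(1) cannot be stated for best replies.

**Example 3.** Let both roles have actions in $\mathbb Z_3$ and payoffs $\phi(a-b)$, where $a$ is the own action, $\phi(0)=1$, $\phi(\pm1)=\pm\varepsilon$ and $0<\varepsilon<1/3$. Again $B=A$. The three cells meet at the uniform belief, so every pair of actions is a wall.

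Write $v_a$ and $w_a$ for the wall from $a$ to $a+1$ in the two roles. Then $J(v_a,w_b)=J(w_a,v_b)=3\phi(a-b)-1$. Along
$$v_0\to w_0\to v_2\to w_2\to v_1\to w_1\to v_0$$
the product of the values of $J$ is $-8(1+3\varepsilon)^3$. In the reverse direction it is $-8(1-3\varepsilon)^3$. So the component is neither monotone nor reciprocal. The construction in the Appendix gives a matching of twelve players, and a state from which no better-reply path reaches an equilibrium. Convergence therefore fails arbitrarily close to the pure coordination game.

## 6 Conclusions

In the absence of ties, reciprocity of the components is exactly what excludes best-reply cycles under every matching. For better replies, monotonicity is a second source of convergence. In the games covered by Theorem 2(3), these are the only two sources on the sustainable actions.

Two classifications remain incomplete. For three or more roles, we prove that $(\ast)$ is sufficient only under assumption (3a). For almost sure convergence of best replies, we obtain an exact condition only in the families of Corollary 1. Our proofs also give no useful bound on the time to convergence.

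## Appendix

### Proof of Proposition 1

(1) A mixture of strict correlated equilibria is strict, which gives $\psi^*$. Each $a\in B_i$ is the unique best reply to $\psi^*(\cdot\mid a)\in\Delta(B_{-i})$. If $a$ is the unique best reply to some $q\in\Delta(B_{-i})$, then $(1-\varepsilon)\psi^*+\varepsilon\,\delta_a\otimes q$ is strict for small $\varepsilon>0$, so $a\in B_i$.

(2) By the Tarski–Seidenberg theorem, the games with a given $B$ form a semialgebraic set. The games that are not regular make up the boundaries of these finitely many sets. Such boundaries are closed and have measure zero. ∎

### Paths to equilibrium

Fix a closed set $S$ and an admissible matching, and consider only states with actions in $S$. We allow some players to be frozen. States, paths and equilibria then refer to the remaining players. A *round* gives each of them one revision, in a fixed order.

Let $\tilde q_\omega(x)$ be the mixture of $q_\omega(x)$ with the uniform distribution on $S_{-i}$. The weight $\eta>0$ of the latter is so small that no ranking of actions changes. When $\omega'$ switches from $w^-$ to $w^+$, the number $\mu(\omega)g_v(\tilde q_\omega(x))$ changes by
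$$(1-\eta)\sum_{m\ni\omega,\omega'}\mu(m)\,J(v,w;s_m),\tag{1}$$
where $s_m$ lists the actions of the other members of $m$. It does not change if $\omega$ and $\omega'$ have the same role.

For each player, take a nonempty, relatively open, convex subset $D_\omega$ of the relative interior of $\Delta(S_{-i})$. Let $X_\omega$ be the set of actions whose cells meet $D_\omega$, and let $X=\prod_\omega X_\omega$. We call $D=(D_\omega)$ a *frame* if $\tilde q_\omega(x)\in D_\omega$ for all $\omega$ and all $x\in X$. Best replies then never leave $X$. The whole relative interiors form the *full frame*, which is entered after one round of best replies.

A pair $(\omega,v)$ is *active* if the facet of $v$ meets $D_\omega$. The *size* of the frame is the number of active pairs. A segment in general position in $D_\omega$ passes from cell to cell through facets, so the active walls connect $X_\omega$. In a frame of size zero, $X$ is therefore a single state, which is an equilibrium. We shrink frames in two ways.

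**Tightening.** Let $Q_\omega$ be the convex hull of $\{\tilde q_\omega(x):x\in X\}$. A frame is *tight* if every closed face of the subdivision that meets $D_\omega$ also meets $Q_\omega$.

Replace $D_\omega$ by a convex neighbourhood of $Q_\omega$ inside $D_\omega$ that misses all faces disjoint from $Q_\omega$. This gives a frame of no larger size, which contains every best reply to a state of $X$. If $X$ is unchanged, the new frame is tight. Otherwise repeat. Thus finitely many rounds of best replies lead into a tight frame of no larger size.

**Cutting.** Suppose the size is positive. Among the components containing the wall of an active pair, choose one, $K$, that cannot be reached from any of the others. Let $P$ be the set of active pairs whose wall is in $K$, and define
$$N_\omega p=(g_v(p))_{v:(\omega,v)\in P},\qquad f_\omega(x)=N_\omega\tilde q_\omega(x),\qquad f=(f_\omega)_\omega .$$
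No coordinate of $f$ is zero. By (1) and the choice of $K$,
$$\text{crossing an active wall outside }K\text{ does not change }f.\tag{2}$$

Call $x\in X$ *settled* if each $x_\omega$ is a best reply to some point of
$$D'_\omega=\{p\in D_\omega: N_\omega p\text{ has the same strict signs as }f_\omega(x)\}.$$
In that case $D'$ is a frame of smaller size containing $x$. Indeed, no pair of $P$ is active in $D'$. So, by (2), every state of $D'$ has the same value of $f$ as $x$, and its beliefs lie in $D'$.

**Lemma 1.** *Let the frame be tight and $K$ reciprocal. There is a function $\Phi$ on $X$ such that every best-reply switch either raises $\Phi$, or leaves both $\Phi$ and $f$ unchanged. From every state of $X$, a best-reply path leads to a settled state.*

Proof. View $X$ as the Cartesian product of the connected graphs formed by the active walls on the sets $X_\omega$. Put $\lambda_v=0$ for $v\notin K$. Give a step of $\omega$ from $v^-$ to $v^+$ the value $\lambda_v\mu(\omega)g_v(\tilde q_\omega(x))$, and give the reverse step the opposite value. We claim that the values sum to zero on every closed walk. In a Cartesian product it suffices to check squares, in which two players each cross one wall and return, and closed walks of a single player.

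By (1), the sum around a square is, up to sign,
$$(1-\eta)\sum_{m\ni\omega,\omega'}\mu(m)\,[\lambda_vJ(v,w;s_m)-\lambda_wJ(w,v;s_m)].$$
This vanishes by reciprocity if both walls are in $K$, and by the choice of $K$ otherwise.

The sum on a closed walk of one player $\omega$ is $\ell(\tilde q_\omega(x))$, for a linear function $\ell$ determined by the walk. Since squares have sum zero, it does not depend on the other players' actions. So $\ell$ is constant on $Q_\omega$.

Represent the walk by a loop in the convex set $D_\omega$, and contract the loop in general position. This expresses the walk as a sum of walks, each circling one face of codimension two that meets $D_\omega$. For such a walk, every $g_v$ involved vanishes on the face, and hence so does $\ell$. By tightness the face meets $Q_\omega$, so the constant is zero. This proves the claim, and the values are the increments of a function $\Phi$.

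Suppose $\omega$ switches from $a$ to her best reply. Join a generic point of $D_\omega$ in the cell of $a$ to $\tilde q_\omega(x)$ by a segment. Each wall on the segment is crossed towards the action that is better at $\tilde q_\omega(x)$. So each wall in $K$ contributes a positive amount to $\Phi$, and the others contribute zero. If no wall in $K$ is crossed, $f$ is unchanged by (2).

Finally, move to a state that maximizes $\Phi$ among those reachable by best replies. During one further round $f$ is constant, so that round ends in a settled state. ∎

**Lemma 2.** *Let $K$ be monotone, with more than one wall. From every state of $X$, a better-reply path leads to a settled state.*

Proof. Label the walls of $K$ so that $J\ge0$ on $K$. For role $i$, let
$$d_i=\sum_{w,s}\big(\delta_{(w^+,s)}-\delta_{(w^-,s)}\big),$$
where the sum runs over the walls $w\in K$ of other roles and all contexts. This vector has total mass zero. Every wall of $K$ receives an arc from $K$, so $g_v(d_i)>0$ for all $v\in K$ of role $i$.

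*Step 1: monotonicity.* Let $x_\omega$ and $x'_\omega$ be the unique best replies to $p_\omega,p'_\omega\in D_\omega$. Then
$$N_\omega p_\omega\le N_\omega p'_\omega\ \text{ for all }\omega\quad\Longrightarrow\quad f(x)\le f(x').\tag{3}$$
To see this, move $p'_\omega$ slightly along $d_\omega$ to make the inequalities strict, and then slightly into general position. The segment from $p_\omega$ to $p'_\omega$ crosses walls of $K$ only from $v^-$ to $v^+$. Change the players' actions one wall at a time, and apply (1) and (2).

*Step 2: a family of paths.* Choose $\kappa>0$ so that, for all $x\in X$ and $0\le\xi\le\kappa$, the point $\tilde q_\omega(x)+\xi d_\omega$ lies in $D_\omega$ and ranks the actions as $\tilde q_\omega(x)$ does. Let $M=\sharp X$, let $\bar g$ bound all $|g_v|$ on the simplices, and put
$$c=\frac{\kappa}{M}\min_{(\omega,v)\in P}g_v(d_\omega)>0 .$$
Fix $0<\varepsilon<\min\{1,c/(4\bar g)\}$. Choose $p_\omega(0)\in D_\omega$ in the interior of the cell of $\omega$'s initial action.

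For each $h=0,\dots,M$, define path $h$ as follows. In round $r\geq1$, player $\omega$ faces the current state $z$, computes
$$p_\omega(r)=(1-\varepsilon)\,p_\omega(r-1)+\varepsilon\Big[\tilde q_\omega(z)+\frac{h\kappa}{M}d_\omega\Big],$$
and adopts the best reply to $p_\omega(r)$. The point $p_\omega(r)$ lies in $D_\omega$. It equals $(1-\varepsilon)^rp_\omega(0)$ plus a vector from a finite set that does not depend on $p(0)$. By choosing $p_\omega(0)$ outside countably many hyperplanes, we make all these best replies unique.

If $\omega$ switches from $a$ to $b$, then $a$ is better at $p_\omega(r-1)$ and $b$ is better at $p_\omega(r)$. So $b$ is better at the point in brackets, and hence at her true belief. All $M+1$ paths are therefore better-reply paths.

*Step 3: comparison.* Let $y(r)=(N_\omega p_\omega(r))_\omega$ on path $h$, and let $y'(r)$ be the same vector on path $h+1$. We claim that, for each $k\ge0$,
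$$y'(r)\ge y(r+k)\quad\text{for all sufficiently large }r.\tag{4}$$
Suppose $y'(r-1)\ge y(r-1+k)$. Applying (3) to the players in their order of revision gives
$$y'(r)-y(r+k)\ge(1-\varepsilon)\,[\,y'(r-1)-y(r-1+k)\,]+\varepsilon c\,\mathbf 1 .$$
So the inequality in (4) persists once it holds, and the gap eventually exceeds $c/2$ in every coordinate. In one round a coordinate of $y$ moves by at most $2\bar g\varepsilon<c/2$. Hence the inequality eventually holds with $k+1$ in place of $k$. It holds for $k=0$ at $r=0$, which proves (4).

*Step 4: conclusion.* Suppose no path visits a settled state. Choose $L$ so that $2\bar g(1-\varepsilon)^L$ is smaller than all the numbers $|g_v(\tilde q_\omega(x)+h\kappa d_\omega/M)|$. If $f$ were constant throughout $L$ consecutive rounds, $y$ would acquire the signs of $f$, and the last state would be settled. So, on each path, $f$ takes at least two values in any $L$ consecutive rounds.

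Let $r$ be large, and let $z'$ be any state in round $r$ of path $h+1$. By (3), and by (4) for $k\le L+1$, we have $f(z')\ge f(z)$ for every state $z$ in rounds $r+1,\dots,r+L$ of path $h$. Let $H$ be the sum of the coordinates of $f$. Then $H(z')>H(z)$ for at least one such $z$.

Since $H$ takes finitely many values, its lower limit on path $h+1$ strictly exceeds its lower limit on path $h$. This gives $M+1$ distinct values of $H$ on a set of $M$ states, a contradiction. ∎

**Lemma 3.** *If every component of $W(S)$ is reciprocal or monotone, a better-reply path leads from every state with actions in $S$ to an equilibrium.*

Proof. Enter the full frame and tighten it. If its size is positive, reach a settled state by Lemma 1 or Lemma 2; a component with one wall is reciprocal. Cut the frame, tighten again, and repeat until the size is zero. ∎

### Rings

Consider a closed directed walk in $W(S)$, with arcs $v_k\to v_{k+1}$ in contexts $s_k$, for $k\in\mathbb Z_L$. Put
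$$F_k=J(v_{k+1},v_k;s_k)\neq0,\qquad R_k=J(v_k,v_{k+1};s_k).$$
The walk is *negative* if $\prod F_k<0$, and *amplifying* if $\prod|R_k|<\prod|F_k|$. Two walls form an *opposed pair* if $J(v,w;s)J(w,v;s)<0$ for some $s$.

**Lemma 4.** *Let $K$ be a component that is not reciprocal and has no opposed pair. Then $K$ contains an amplifying walk. If $K$ is also not monotone, it contains a negative amplifying walk.*

Proof. Suppose no walk in $K$ is amplifying. Every arc of $K$ lies on a closed walk, so it has $R\ne0$, and then $R/F>0$. Every closed walk can now be reversed, so $\prod R_k/F_k=1$ on each. Define $\lambda_v$ as the product of $R/F$ along any walk from a fixed wall to $v$. These numbers make $K$ reciprocal, a contradiction.

If no closed walk is negative, the sign of $\prod F_k$ along a walk from a fixed wall to $v$ depends only on $v$. Relabelling the walls where this sign is negative shows that $K$ is monotone.

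Otherwise, there is a negative closed walk through any given wall: travel to a negative walk and return, either going round it or not. Take one through a wall of an amplifying walk, and append a large even number of turns of the latter. The result is negative and amplifying. ∎

Given an amplifying walk, we build a population. It has one *ring player* $\omega_k$ in the role of $v_k$ for each $k$. It also has one *anchor* for each role $i$ and each action in $S_i$. An anchor is *in place* if she plays that action. We assign weights to matches and normalize them afterwards.

Choose $R'_k>|R_k|$ with $\prod R'_k=\prod|F_k|$, and positive numbers $t_k$ with $t_kR'_k=t_{k-1}|F_{k-1}|$. Give weight $t_k$ to the match of $\omega_k$, $\omega_{k+1}$ and the anchors of $s_k$.

Let $\nu_k$ be the measure on opponents' profiles that these matches give $\omega_k$ when the anchors are in place and each other ring player mixes equally between the ends of her wall. Let $p_k$ be a point in the relative interior of the facet of $v_k$. It has full support on $S_{-i}$. For a large $T$, match $\omega_k$ with the anchors of each $s\in S_{-i}$, with weight $Tp_k(s)-\nu_k(s)>0$.

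Let $Y_k$ be the set of all best replies to $p_k$. Only two of its members have cells, namely $v_k^-$ and $v_k^+$. While the anchors are in place, the following hold.

**(R1)** Whatever the ring players do, $\omega_k$ strictly prefers every action in $Y_k$ to every action outside it. This is because her belief is within $O(1/T)$ of $p_k$.

**(R2)** If every ring player is at an end of her wall, coded by $e_k=\pm1$, then $\omega_k$ strictly prefers the end $\operatorname{sign}(F_{k-1})\,e_{k-1}$ to the other. Indeed, $g_{v_k}(p_k)=0$ gives
$$T\,g_{v_k}(q_{\omega_k})=\tfrac12\,(t_{k-1}F_{k-1}e_{k-1}+t_kR_ke_{k+1}),$$
and the first term dominates.

For an opposed pair, use the negative walk $v\to w\to v$, and join its two ring players by a single match of weight one. Add the matches with anchors as before. The right-hand side above becomes $\frac12F_{k-1}e_{k-1}$, so (R1) and (R2) hold again.

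These properties consist of finitely many strict inequalities. They survive a small perturbation that makes the matching admissible.

### Proof of Theorem 1

Take $S=A$. Suppose all components are reciprocal, and some admissible matching has a best-reply cycle. Freeze the players who do not move in it. Every action of a remaining player in the cycle is her best reply at some state of the cycle. So the cycle lies in the full frame, and tightening preserves this.

Take a tight frame of least size containing the cycle. Its size is positive. By Lemma 1, $\Phi$ and $f$ are constant on the cycle. All its states are then settled, with the same signs. Cutting gives a smaller frame containing the cycle, a contradiction.

Conversely, suppose a component is not reciprocal. By Lemma 4 we can build a ring from an opposed pair or from an amplifying walk. Make the matching admissible, and let only ring players revise. A unique best reply has a cell, so by (R1) it is an end of the player's wall, and it is given by (R2).

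With an opposed pair, some ring player always wishes to switch, so there is a cycle. With an amplifying walk, build the ring from two turns of the walk, so that $L\ge4$ and $\prod F_k>0$. After recoding the ends, each ring player copies her predecessor. Start with a single $+1$. Let its successor copy it, and then let its holder revert to $-1$. Repeating this $L$ times gives a cycle. ∎

### Dual vectors

Let $\alpha_i(a,b)\ge0$, for $a\ne b$, be the transition rates of a continuous-time Markov chain on $A_i$. For $z\in A$, put
$$V_\alpha(z)=\sum_i\sum_{b\neq z_i}\alpha_i(z_i,b)\,[\Pi_i(b,z_{-i})-\Pi_i(z)].$$
For every measure $\psi$,
$$\sum_z\psi(z)V_\alpha(z)=-\sum_{i,a,b}\alpha_i(a,b)\,\sigma_\psi(a,b).\tag{5}$$
So if $V_\alpha\geq0$ on a set $Z\subseteq A$, every correlated equilibrium supported in $Z$ is supported where $V_\alpha=0$.

Tucker (1956) proved that for every real matrix $\mathsf M$ there are vectors $\psi,\alpha\ge0$ with
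$$\mathsf M\psi\ge0,\qquad -\mathsf M^\top\alpha\ge0,\qquad \alpha+\mathsf M\psi>0,\qquad \psi-\mathsf M^\top\alpha>0$$
in every coordinate. Apply this to the map $\psi\mapsto\sigma_\psi$ on $\mathbb R^Z$. Let $Z^0$ be the union of the supports of the correlated equilibria supported in $Z$. Using (5), we obtain a measure $\psi$ with support $Z^0$, and rates $\alpha$, such that
$$V_\alpha=0\text{ on }Z^0,\qquad V_\alpha>0\text{ on }Z\setminus Z^0,\qquad \sigma_\psi(a,b)>0\text{ whenever }\alpha_i(a,b)=0.\tag{6}$$

**Lemma 5.** *Let the matching be admissible, and let $\mathcal T$ be a nonempty set of states that better replies cannot leave. Suppose $V_\alpha(x_m)\ge0$ for all $x\in\mathcal T$ and all matches $m$. Then $\mathcal T$ contains a product $\prod_\omega C_\omega$ of recurrent classes of the chains $\alpha_\omega$. On this product, $V_\alpha(x_m)=0$ for every match.*

Proof. Put $U_\omega(x)=\mu(\omega)\Pi_\omega(x_\omega,q_\omega(x))$. Let $\gamma>0$ be the least absolute change in any $U_\omega$ caused by a switch of $\omega$.

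Add $\delta>0$ to all rates, obtaining $\alpha^\delta$, and let the players move independently at these rates. Let $\pi^\delta$ be the stationary distribution, a product measure with full support. Let $e^\delta(x)$ be the rate of leaving $\mathcal T$ from $x$.

Fix $\omega$ and $x_{-\omega}$, and suppose that $E=\{a:(a,x_{-\omega})\in\mathcal T\}$ is nonempty. Write $U(a)=U_\omega(a,x_{-\omega})$. Since better replies cannot leave $\mathcal T$, we have $E=\{a:U(a)\ge\theta\}$ with $\theta=\min_EU$. For $\bar U=\max(U,\theta)$, stationarity gives
$$\sum_{a,b}\pi_\omega^\delta(a)\,\alpha^\delta_\omega(a,b)\,[\bar U(b)-\bar U(a)]=0 .$$
The terms with $a\notin E$ are nonnegative. For $a\in E$, the bracket is at least $U(b)-U(a)+\gamma\mathbf 1\{b\notin E\}$. Averaging over $x_{-\omega}$ and summing over $\omega$ gives
$$\sum_{x\in\mathcal T}\pi^\delta(x)\Big[\sum_m\mu(m)V_{\alpha^\delta}(x_m)+\gamma\, e^\delta(x)\Big]\le0 .$$

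Since $V_{\alpha^\delta}=V_\alpha+O(\delta)$, the stationary flow out of $\mathcal T$ is $O(\delta)\,\pi^\delta(\mathcal T)$. The flow into $\mathcal T$ equals the flow out. Divide the balance equations by $\pi^\delta(\mathcal T)$ and let $\delta\to0$. Both flows vanish, so any limit point of $\pi^\delta(\cdot\mid\mathcal T)$ is stationary for the rates $\alpha$.

The support of this limit lies in $\mathcal T$. It contains a recurrent class of the product chain, and such a class is a product of recurrent classes. Under the product of their stationary distributions, each $V_\alpha(x_m)$ has mean zero. Being nonnegative, it vanishes on the whole product. ∎

### Proof of Theorem 2

**(1)** This is Lemma 3 with $S=A$.

**(2)** Taking one player in each role shows that $G$ is weakly acyclic, so $B\ne\emptyset$. Suppose a component of $W(B)$ is neither reciprocal nor monotone. By Lemma 4 we can build a ring with $S=B$ and $\prod F_k<0$.

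In addition, match the anchors with one another, with weights $T'\psi^*$. For large $T'$, each anchor strictly prefers to stay in place while the other anchors do, whatever the ring players choose. Now make the matching admissible.

By (R1), better replies cannot leave the set of states in which the anchors are in place and each $\omega_k$ plays in $Y_k$. An equilibrium in this set would induce a strict correlated equilibrium, and so would use only sustainable actions. These have cells, so each ring player would be at an end of her wall. Applying (R2) around the ring then gives $e_k=-e_k$. Hence the set contains no equilibrium, and $G$ is not learnable.

**(3)** Assume $(\ast)$, and fix an admissible matching. Let $\mathcal T$ be a recurrent class of the better-reply process, and let
$$Z=\{x_m:x\in\mathcal T,\ m\text{ a match}\}.$$
It suffices to find a state in $\mathcal T$ all of whose actions are sustainable. Lemma 3, with $S=B$, then shows that $\mathcal T$ consists of one equilibrium.

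**a)** Take $\alpha$ as in (6). Lemma 5 gives a state of $\mathcal T$ in which every match plays a profile of $Z^0$. Its actions are used in correlated equilibria, so they are sustainable.

**b)** We first perturb the game. Consider the following property:

**(N)** Against any mixed action with support of size $k$, the actions of the other role $i$ yield at least $\sharp A_i-k+1$ distinct payoffs.

If (N) fails, a $k\times k$ determinant of independent payoff differences vanishes. So (N) holds on an open dense set. By regularity, there is a nonempty open set $\mathcal O$ of games that satisfy (N), have the same $B$ as $G$, and rank every player's actions in every state as $G$ does.

Choose a game in $\mathcal O$ for which $Z^0$ has the fewest elements. We work with its payoffs, and take $\psi$ and $\alpha$ as in (6).

*The structure of $Z^0$.* Let $\rho_i(a)$ be the expected time for the chain $\alpha_i$ to reach a recurrent action from $a$. Subtracting $\varepsilon\rho_i(z_i)$ from each $\Pi_i(z)$ raises $V_\alpha(z)$ by $\varepsilon$ times the number of transient actions in $z$. For small $\varepsilon>0$ the game stays in $\mathcal O$. By (5) and minimality, no profile of $Z^0$ contains a transient action.

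Alternatively, subtract $\varepsilon$ from both payoffs on $Z^0$. At $z\in Z^0$, this raises $V_\alpha(z)$ by $\varepsilon$ times the rate of leaving $Z^0$. For small $\varepsilon$, $V_\alpha$ stays positive on $Z\setminus Z^0$. By (5) and minimality, the chains cannot leave $Z^0$. Hence $Z^0$ is a union of products $C_1\times C_2$ of recurrent classes, which we call *blocks*.

On a block, average the equation $V_\alpha=0$ over the stationary distribution $\pi_2$ of $C_2$. The term of role 2 vanishes. So $\Pi_1(\cdot,\pi_2)$ is harmonic for an irreducible chain on $C_1$, and is therefore constant there. The same holds with the roles exchanged.

By (N), $\sharp C_1=\sharp C_2$. Moreover, if a class of size $k$ belongs to two blocks, (N) gives $2(k-1)\le k-1$. So a class with more than one action belongs to at most one block.

*The product in $\mathcal T$.* Lemma 5 gives $\prod_\omega C_\omega\subseteq\mathcal T$, where $C_\omega\times C_{\omega'}$ is a block for every match $(\omega,\omega')$.

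Suppose $\sharp C_\omega\ge2$ for some $\omega$. Consider the players connected to $\omega$ through chains of matches. All their matches have the same block. So $\mathcal T$ contains a state in which all their matches play the same profile of $G$.

These players can reproduce any better-reply path of $G$, by moving the players of one role in turn. Since $G$ is weakly acyclic, they can reach a strict Nash equilibrium of $G$, after which they never move. As $\mathcal T$ is a recurrent class, $x_\omega$ is then constant on $\mathcal T$. This contradicts $\sharp C_\omega\ge2$.

So the product is a single state, whose matches play one-point blocks. Restrict $\psi$ to the one-point blocks. If $a$ occurs in one of them, then $\alpha_i(a,\cdot)=0$, so $\sigma_\psi(a,b)>0$ for all $b\neq a$ by (6). Every block containing $a$ has one point, so the restriction does not change these numbers. After normalization it is a strict correlated equilibrium of the chosen game. That game has the same $B$ as $G$, so the actions of our state are sustainable. ∎

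### Proof of Corollary 1

Necessity follows from Theorem 2(2). In case a), best and better replies coincide, so Theorem 2(1) gives sufficiency.

In cases b) and c), the wall graph is empty or strongly connected. If it is empty or reciprocal, Theorem 1 applies. Otherwise, label the walls so that all $J>0$.

The relations $v^-<v^+$ generate a partial order on each $A_i$, because $\Pi_i(\cdot,d_i)$ increases along them. By (1) and the segment argument used for (3), each player's best reply is increasing in the state. It suffices to reach a state in which every action is at most the player's best reply. This property then persists and all later switches are upward, so an equilibrium is reached.

In case b) the orders are linear. Make downward best-reply switches until none is available.

In case c) the best reply to each pure action is the same action, so the two roles have the same order. A connected order on three elements has a least or a greatest element. Reversing all labels if necessary, assume it has a least element, $0$.

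Let only players who are not at $0$ revise. There can be only finitely many switches to $0$. Between them, players switch between the other two actions, say $1$ and $2$. Put
$$c_i=\Pi_i(1,1)-\Pi_i(2,1)-\Pi_i(1,2)+\Pi_i(2,2)>0 .$$
In this binary game, the payoffs $\mu(\omega)\Pi_\omega(x_\omega,q_\omega(x))/c_\omega$ have symmetric cross differences. So the game has an exact potential (Monderer and Shapley, 1996), and the switches stop. At that point every player is either at $0$ or at her best reply, as required. ∎

## References

Bayer, P., G. Kozics and N. G. Szőke (2021). Best-response dynamics in directed network games. arXiv:2101.03863.

Cao, W., A. Sánchez and B. Zhang (2026). Network games with heterogeneous players. arXiv:2607.05932.

Friedman, J. W. and C. Mezzetti (2001). Learning in games by random sampling. *Journal of Economic Theory* 98.

Harary, F. (1953). On the notion of balance of a signed graph. *Michigan Mathematical Journal* 2.

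Hart, S. and D. Schmeidler (1989). Existence of correlated equilibria. *Mathematics of Operations Research* 14.

Hirsch, M. W. (1985). Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere. *SIAM Journal on Mathematical Analysis* 16.

Hofbauer, J. and W. H. Sandholm (2002). On the global convergence of stochastic fictitious play. *Econometrica* 70.

Ianni, A. (1998). Learning correlated equilibria in potential games. CARESS Working Paper 98-05.

Kukushkin, N. S., S. Takahashi and T. Yamamori (2005). Improvement dynamics in games with strategic complementarities. *International Journal of Game Theory* 33.

Mailath, G. J., L. Samuelson and A. Shaked (1997). Correlated equilibria and local interactions. *Economic Theory* 9.

Monderer, D. and A. Sela (1997). Fictitious play and no-cycling conditions. Working paper.

Monderer, D. and L. S. Shapley (1996). Potential games. *Games and Economic Behavior* 14.

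Morris, S. and T. Ui (2004). Best response equivalence. *Games and Economic Behavior* 49.

Myerson, R. B. (1997). Dual reduction and elementary games. *Games and Economic Behavior* 21.

Nau, R. F. and K. F. McCardle (1990). Coherent behavior in noncooperative games. *Journal of Economic Theory* 50.

Ramazi, P., J. Riehl and M. Cao (2016). Networks of conforming or nonconforming individuals tend to reach satisfactory decisions. *Proceedings of the National Academy of Sciences* 113.

Tucker, A. W. (1956). Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*, Princeton University Press.

Viossat, Y. (2008). Properties and applications of dual reduction. arXiv:0803.2091.
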